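# A short proof of Massart's rates of convergence in the central limit theorem for empirical processes

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** — Consider i.i.d. observations with law $P$ and an image admissible Suslin class of functions with envelope in $L^{2+\delta}(P)$, $0<\delta\le1$, whose uniform entropy has finite dimension or exponent less than 2. We give a short proof of Massart's weak and strong invariance principles (1986) for such classes, with the same or better rates. Both follow from one coupling inequality, obtained by symmetrization, chaining and Lindeberg's replacement. Massart's exponential bounds for uniformly bounded classes are not needed for this. We recover them separately from one estimate of a Laplace transform.

*Key-words and phrases:* empirical processes, strong approximation, uniform entropy, coupling.

**CONTENTS.** 1. Introduction. 2. Entropy, measurability and chaining. 3. Exponential bounds for bounded classes. 4. A coupling inequality. 5. Weak invariance principles with rates. 6. Strong invariance principles with rates.

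## 1. INTRODUCTION

**1.1. GENERALITIES.** — Let $x_1,x_2,\dots$ be independent with law $P$ on a space $X$. They are realized on $\Omega=X^{\mathbb N}\times[0,1]$, whose last coordinate supplies as many independent uniform variables as we need. Put
$$X_j=\delta_{x_j}-P,\qquad \nu_n=n^{-1/2}\sum_{j\le n}X_j,\qquad Lx=\max(1,\log x).$$

Let $\mathcal F$ be a class of functions with measurable envelope $F$, satisfying the measurability condition 2.1. We write $\|\cdot\|_{\mathcal F}$ for the supremum norm over $\mathcal F$ and $|\cdot|_Q$ for the norm of $L^2(Q)$. A *bridge* is a centered Gaussian process on $\mathcal F$ with covariance $P(fg)-Pf\,Pg$, whose paths are bounded and uniformly continuous for $\rho_P(f,g)=\operatorname{Var}_P(f-g)^{1/2}$.

Let $N(\varepsilon)$ be the largest size, over all finitely supported laws $Q$, of a subset of $\mathcal F$ whose mutual distances in $L^2(Q)$ exceed $\varepsilon|F|_Q$. We consider three conditions as $\varepsilon\to0$:

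- **(a)** $N(\varepsilon)=O(\varepsilon^{-s})$ for every $s>2d$;
- **(a′)** $N(\varepsilon)=O(\varepsilon^{-2d}(L\varepsilon^{-1})^d)$, which implies (a);
- **(b)** $\log N(\varepsilon)=O(\varepsilon^{-z})$ for every $z>\zeta$, where $0\le\zeta<2$.

**1.2. MASSART'S THEOREMS.** — Suppose that $PF^{2+\delta}<\infty$ with $0<\delta\le1$. With the convention $1/0=\infty$, put
$$\gamma=\frac{\delta}{8+2d(4+\delta)},\qquad q=\frac{2\zeta(4-\zeta)}{4+\zeta(4-\zeta)},\qquad \beta(\zeta)=\frac1\zeta-\frac1{2-2q+\zeta}.$$
The main results of [13] are the following.

1.2.1 (Theorem 5.10 of [13]). There are bridges $G_n$ with $\Pr(\|\nu_n-G_n\|_{\mathcal F}\ge\alpha_n)\le\beta_n$, where:

- under (a), $\alpha_n=\beta_n=O(n^{-\tau})$ for $\tau<\gamma$;
- under (a′), $\alpha_n=\beta_n=O(n^{-\gamma}(Ln)^{1/2+d})$;
- under (b), $\alpha_n=O((Ln)^{-\tau})$ for $\tau<\beta(\zeta)$, and $\beta_n=O((Ln)^{-s})$ for every $s$.

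1.2.2 (Theorem 6.3 of [13]). There are independent bridges $Y_j$ such that $n^{-1/2}\|\sum_{j\le n}(X_j-Y_j)\|_{\mathcal F}$ is almost surely:

- under (a), $O(n^{-\alpha})$ for $\alpha<\gamma/(2+2\gamma)$;
- under (a′), $O(n^{-\gamma/(2+2\gamma)})$ times a power of $Ln$;
- under (b), $O((Ln)^{-\tau})$ for $\tau<\beta(\zeta)/2$.

Massart derives them from exponential bounds for uniformly bounded classes (his Theorem 3.3). He then uses truncations, a finite-dimensional estimate of Dehling, Strassen's theorem, and blocks of time controlled by maximal inequalities.

**1.3. THE CLOSEST OTHER WORKS.**

1.3.1. Coupling on a net and controlling the oscillations is the scheme of Dudley and Philipp [9]. Berthet and Mason [2] modernized it for uniformly bounded classes. They use Zaitsev's coupling, the inequalities of Talagrand, Borell and Montgomery-Smith, and blocks of polynomial length.

1.3.2. For fixed $n$, Yurinskii's coupling [18] can be proved by Gaussian smoothing, Lindeberg's replacement and Strassen's theorem; see Le Cam [12] and Pollard [14, Chapter 10]. Cattaneo, Masini and Underwood [3, 4] extend it and apply it to empirical processes. Lemma 4.3 below is a total variation form of that smoothing argument.

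1.3.3. Oscillations are now usually bounded by local maximal inequalities [5, 17]. We borrow their first step, which is to apply chaining to the squares of the functions.

**1.4. SCOPE OF THIS PAPER.** — Theorems 5.2 and 6.1 contain 1.2.1 and 1.2.2 under the same hypotheses. Three choices shorten the proof.

*Time is made part of the index.* We couple all the partial sums up to time $n$ at once, at the cost of a factor $\varepsilon^{-2}$ in the size of the net. No maximal inequality for partial sums is needed, and the almost sure result follows by concatenating dyadic blocks. This view of the sequential process is familiar in weak convergence [16, §2.12]; here it gives the rate.

*One moment bound replaces the exponential inequalities.* The inequality $(\sum F^4)^{p/4}\le\sum F^p$, for $p\le4$, controls the empirical distances without truncation, contraction or concentration.

*The coupling is made in total variation.* After a small noise is added, the empirical and Gaussian vectors can be made equal with high probability. Strassen's theorem is not used.

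Section 3 proves the exponential bounds of [13]. It is not used in Sections 4 to 6. None of our rates is claimed to be optimal.

## 2. ENTROPY, MEASURABILITY AND CHAINING

**2.1. MEASURABILITY.** — As in [13], $X$ is a Suslin space, and $\mathcal F=\{f_y\}$ is parametrized by a Suslin space in such a way that $(x,y)\mapsto f_y(x)$ is measurable. Each supremum below is then a supremum of jointly measurable functions over a Suslin parameter. It is therefore universally measurable [8], and Fubini's theorem applies on the completed product spaces.

**2.2. NETS.** — A set is *$s$-separated* if its mutual distances exceed $s$. An *$s$-net* is a maximal such set. Every point lies within $s$ of the net, so the net splits the space into cells of diameter at most $2s$.

The bound $N(\varepsilon)$ also holds for any law $Q$ with $QF^2<\infty$. Indeed, by the law of large numbers, finitely many strict inequalities $|f-g|_Q>\varepsilon|F|_Q$ remain true for some empirical measure drawn from $Q$.

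For a nonincreasing function $D\ge1$, put
$$J_D(\varepsilon)=\int_0^\varepsilon\sqrt{\log 2D(s)}\,ds,\qquad J=J_N .$$
For small $\varepsilon$, $J(\varepsilon)=O(\varepsilon\sqrt{L\varepsilon^{-1}})$ under (a), and $J(\varepsilon)=O(\varepsilon^{1-z/2})$ for $\zeta<z<2$ under (b). Unless we say otherwise, $C$ denotes a constant depending only on $J(1)$, which may change from line to line.

**2.3. CLASSICAL FACTS.**

*Symmetrization* [16, Lemmas 2.3.6 and 2.3.7]. Let $\xi_i$ be independent integrable processes and $e_i$ independent random signs. Put $S=\sum(\xi_i-E\xi_i)$ and $S^\circ=\sum e_i\xi_i$. Then
$$E\|S\|^r\le2^rE\|S^\circ\|^r\qquad(r\ge1).\tag{2.1}$$
If every coordinate of $S$ has variance at most $\varepsilon^2$, then
$$\Pr(\|S\|>t)\le4\Pr(\|S^\circ\|>t/4)\qquad(t\ge3\varepsilon).\tag{2.2}$$

*Transfer* [11, Theorem 6.10]. Let $(V',W')$ be a random pair with $W'$ in a Polish space, and let $V$ have the law of $V'$. There is a measurable function $W$ of $V$ and of an independent uniform variable such that $(V,W)$ has the law of $(V',W')$.

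*Existence of bridges* [7]. If $PF^2<\infty$ and $J(1)<\infty$, a bridge exists. We define it on $\mathcal F\cup\{0\}$, with value $0$ at $0$. It is a random element of the separable Banach space of $\rho_P$-uniformly continuous functions on this totally bounded set.

The next lemma is Dudley's chaining bound [7].

**2.4. LEMMA.** — *Let $(T,\rho)$ be a pseudometric space whose $s$-separated subsets have at most $D(s)$ points. Let $Z$ have continuous paths and satisfy $Ee^{\lambda(Z_s-Z_t)}\le e^{\lambda^2\rho(s,t)^2/2}$ for all real $\lambda$. For an absolute constant $K\ge1$ and all $\varepsilon,u>0$,*
$$\Pr\Big(\sup_{\rho(s,t)\le\varepsilon}|Z_s-Z_t|>K\big(J_D(\varepsilon)+\varepsilon\sqrt u\big)\Big)\le e^{-u}.$$

*Proof.* — Put $\varepsilon_j=2^{-j}\varepsilon$, and let $\pi_j$ send each point to a nearest point of an $\varepsilon_j$-net. The links of level $0$ are the pairs $(\pi_0s,\pi_0t)$ with $\rho(s,t)\le\varepsilon$. The links of level $j\ge1$ are the pairs $(\pi_jt,\pi_{j-1}t)$.

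Level $j$ has at most $D(\varepsilon_j)^2$ links, each of length at most $3\varepsilon_j$. So, outside an event of probability $\sum_je^{-j-1-u}\le e^{-u}$, for every $j$ the increments along the links of level $j$ are at most
$$c_j=3\varepsilon_j\sqrt{2\big(\log(2D(\varepsilon_j)^2)+j+1+u\big)}.$$
By continuity the supremum is then at most $2\sum c_j$. Finally, $\sum\varepsilon_j\sqrt{\log2D(\varepsilon_j)}\le2J_D(\varepsilon)$ and $\varepsilon\sqrt{\log2}\le J_D(\varepsilon)$. ∎

## 3. EXPONENTIAL BOUNDS FOR BOUNDED CLASSES

In this section only, $0\le f\le1$ and $F=1$. An affine change reduces any uniformly bounded class to this case. Given $t>0$ and $a\ge1$, we distinguish two situations:

1°) $\sigma=1/2$ and $v=1/4$;

2°) $\sup_f\operatorname{Var}_Pf\le\sigma^2$ with $0<\sigma\le1$, and $v=\sigma^2+(a+t)/\sqrt n$.

**3.1. THEOREM.** — *If $J(1)<\infty$, then in both situations, with $\varepsilon=\sigma(a\sigma/t)^3$,*
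$$\Pr(\|\nu_n\|_{\mathcal F}>t)\le N(\varepsilon)\exp\Big(Ca^2+Ca\frac{J(\varepsilon)}\varepsilon-\frac{t^2}{2v}\Big).$$

The idea of drawing from a larger sample is due to Devroye [6] and Massart, and drawing one point per block appears in the appendix of [13]. We carry it out on Laplace transforms.

**3.2. LEMMA.** — *Let $m\ge2$ be an integer, $c=1-1/m$, and $\lambda,\varepsilon>0$. Put $\theta=\lambda/\sqrt n$ and $b=n(e^\theta-1-\theta)$, and let $Q$ be the empirical measure of $nm$ observations. Then*
$$Ee^{c^2\lambda\|\nu_n\|_{\mathcal F}}\le4N(\varepsilon)\,\Lambda\,\exp\big(K\lambda\sqrt m\,J(\varepsilon)+K^2\lambda^2m^2\varepsilon^2\big),$$
*where $\Lambda=\min\big(e^{\lambda^2/8},\,E\exp(b\sup_f\operatorname{Var}_Qf)\big)$.*

*Proof.* — Arrange the observations in $n$ rows of length $m$, with empirical measures $Q_i$. Pick $y_i$ uniformly in row $i$, independently, and put $\xi(f)=n^{-1/2}\sum_i(f(y_i)-Q_if)$. Given the positions and values of the picks, the mean of $\xi$ is $c\,n^{-1/2}\sum_i(\delta_{y_i}-P)$. Jensen's inequality therefore gives
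$$Ee^{c^2\lambda\|\nu_n\|_{\mathcal F}}\le Ee^{c\lambda\|\xi\|_{\mathcal F}}.$$

Now fix the array, and let $E'$ average over the picks. We use two classical bounds for a centered variable $W$. If $W$ ranges in an interval of length $r$, then $Ee^{sW}\le e^{s^2r^2/8}$ [10]. If $|W|\le1$, then $Ee^{\pm\theta W}\le\exp((e^\theta-1-\theta)EW^2)$ [1]. Since $\sum_i\operatorname{Var}_{Q_i}f\le n\operatorname{Var}_Qf$, they give
$$E'e^{\pm\lambda\xi(f)}\le\min\big(e^{\lambda^2/8},e^{b\operatorname{Var}_Qf}\big).\tag{3.1}$$

The squared range of a function $g$ on row $i$ is at most $2mQ_ig^2$. By the first bound, Lemma 2.4 applies to $\xi/\sqrt m$ in $L^2(Q)$. Hence $\omega=\sup_{|f-g|_Q\le\varepsilon}|\xi(f-g)|$ is stochastically smaller than $K\sqrt m(J(\varepsilon)+\varepsilon\sqrt{\mathsf e})$, where $\mathsf e$ is a standard exponential variable. As $s\sqrt{\mathsf e}\le(s^2+\mathsf e)/2$,
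$$\big(E'e^{m\lambda\omega}\big)^{1/m}\le2\exp\big(K\lambda\sqrt m\,J(\varepsilon)+K^2\lambda^2m^2\varepsilon^2\big).$$
For an $\varepsilon$-net $\mathcal N$ in $L^2(Q)$, Hölder's inequality with exponents $1/c$ and $m$ gives
$$E'e^{c\lambda\|\xi\|_{\mathcal F}}\le E'e^{\lambda\|\xi\|_{\mathcal N}}\,\big(E'e^{m\lambda\omega}\big)^{1/m}.$$
Bound the first factor by a sum of at most $2N(\varepsilon)$ terms (3.1), and integrate over the array. ∎

*Proof of Theorem 3.1.* — Put $\lambda=t/v$ and $y=t^2/v=\lambda^2v$. The theorem is trivial unless $y\ge a^2$. Take $m=\lceil2C_0y/a^2\rceil$, with $C_0\ge1$ fixed below. We claim that $\Lambda\le C_0e^{y/2}$. In situation 1° this is clear.

In situation 2°, consider $\mathcal F'=\mathcal F\cup\{f^2:f\in\mathcal F\}$, whose packing function is at most $2N(\cdot/2)$. Lemma 3.2 with $m=2$ and $\varepsilon=1$ gives $Ee^{s\|\nu_k\|_{\mathcal F'}}\le Ce^{Cs^2}$ for all $k$ and $s>0$. Since $\operatorname{Var}_Qf\le\sigma^2+3\|Q-P\|_{\mathcal F'}$, there is $C_0$, depending only on $J(1)$, such that
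$$\Lambda\le C_0\exp\big(b\sigma^2+C_0b^2/(nm)\big).$$
Here $\theta\le1$, so $b\le\lambda^2(1+\theta)/2\le\lambda^2$. Therefore
$$b\sigma^2\le\frac{\lambda^2}2\Big(\sigma^2+\frac t{\sqrt n}\Big),\qquad \frac{C_0b^2}{nm}\le\frac{\lambda^2}2\,\frac{a^2}{nv}\le\frac{\lambda^2}2\,\frac a{\sqrt n}.$$
The two bounds add up to $y/2$, which proves the claim.

Finally, $c^2\lambda t\ge y-2y/m\ge y-a^2$, and $\lambda m\varepsilon\le Ca$ because $v\ge\sigma^2$. Markov's inequality and Lemma 3.2 finish the proof. ∎

**3.3. COROLLARY** (Theorem 3.3 of [13]). — *Let $\eta>0$ and $\varphi=t/\sigma$. With $C$ depending only on $\eta$ and the function $N$, the probability $\Pr(\|\nu_n\|_{\mathcal F}>t)$ is at most:*

- *under (a), in either situation, with $v$ taken at $a=1$,*
$$C\sigma^{-2(d+\eta)}(1+\varphi^2)^{3(d+\eta)}e^{-t^2/2v};$$
- *under (b), in situation 1°, with $k=\zeta(6-\zeta)/(2+\zeta)$,*
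$$C\exp(Ct^{k+\eta}-2t^2);$$
- *under (b), in situation 2°,*
$$C\exp\Big(C\sigma^{-\zeta-\eta}\varphi^{2q-\zeta+\eta}+5\varphi^{2q+\eta}-\frac{t^2}{2(\sigma^2+(3\varphi^{q+\eta}+t)/\sqrt n)}\Big).$$

*Proof.* — We may assume $\varphi\ge1$, since otherwise the bounds are trivial. Under (a), take $a=1$. Then $\varepsilon=\sigma\varphi^{-3}$ and $N(\varepsilon)e^{CJ(\varepsilon)/\varepsilon}=O(\varepsilon^{-2(d+\eta)})$.

Under (b), take $z>\zeta$ close to $\zeta$. We have $\log N(\varepsilon)+(J(\varepsilon)/\varepsilon)^2\le C(1+\varepsilon^{-z})$, so Theorem 3.1 gives the bound
$$\exp\big(Ca^2+C\sigma^{-z}(\varphi/a)^{3z}-t^2/2v\big).$$
In 1°, take $a=\varphi^{3z/(2+3z)}$ and note that $6\zeta/(2+3\zeta)\le k$. In 2°, take $a=\varphi^q$. Since $q\ge4\zeta/(2+3\zeta)$, we have $3\zeta(1-q)\le2q-\zeta$. Moreover $C\varphi^{2q}-5\varphi^{2q+\eta}$ is bounded above. ∎

*Comment.* — Under (a), Talagrand [15] obtains a smaller polynomial factor in situation 1° by deeper methods.

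## 4. A COUPLING INEQUALITY

From now on $p=2+\delta$ with $0<\delta\le1$. After rescaling $\mathcal F$ and $F$, we assume $PF^p\le1$. We treat two cases together:

- *terminal case:* $I=\{n\}$ and $M=N$;
- *sequential case:* $I=\{1,\dots,n\}$ and $M(s)=(1+9s^{-2})N(s/3)$.

In both cases $J_M(1)\le C$, and $J_M$ satisfies the estimates given for $J$ in 2.2. Put
$$R_n(\varepsilon)=J_M(\varepsilon)+\varepsilon\sqrt{Ln},\qquad B_n(\varepsilon)=n^{-\delta/2}\big(M(\varepsilon)/\varepsilon^2\big)^{p/2}.$$

**4.1. THEOREM.** — *Assume $PF^p\le1$ and $J(1)<\infty$. For $n\ge1$ and $0<\varepsilon\le1$, there are independent bridges $Y_1,\dots,Y_n$, which are functions of $x_1,\dots,x_n$ and of one auxiliary uniform variable, such that*
$$\Pr\Big(\max_{m\in I}\Big\|\sum_{i\le m}(X_i-Y_i)\Big\|_{\mathcal F}>C\sqrt n\,R_n(\varepsilon)\Big)\le CB_n(\varepsilon).$$

*Time as an index.* — On $\{1,\dots,n\}\times X$, let $\mathcal H$ be the class of functions $h(i,x)=1_{i\le m}f(x)$, with $m\in I$ and $f\in\mathcal F$. Write $h_i=h(i,\cdot)$, and put
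$$\bar P=\frac1n\sum_i\delta_i\otimes P,\qquad \bar P_n=\frac1n\sum_i\delta_{(i,x_i)},$$
$$S(h)=\frac1{\sqrt n}\sum_iX_i(h_i),\qquad T(h)=\frac1{\sqrt n}\sum_iY_i(h_i).$$
The theorem is a bound for $\|S-T\|_{\mathcal H}$.

The packing function of $(\mathcal H,F)$ is at most $M$. In the terminal case this is clear. In the sequential case, fix $Q$, rescale the functions so that $|F|_Q=1$, and put $\mu(m)=Q(1_{i\le m}F^2)\in[0,1]$. Then
$$|1_{i\le m}f-1_{i\le m'}f'|_Q\le|f-f'|_Q+|\mu(m)-\mu(m')|^{1/2}.$$
Split $\mathcal F$ into at most $N(s/3)$ cells of diameter at most $2s/3$. Split $[0,1]$ into at most $1+9s^{-2}$ intervals of length at most $s^2/9$. This splits $\mathcal H$ into at most $M(s)$ cells of diameter at most $s$, as required.

*The oscillations.* — For a process $Z$ on $\mathcal H$, put
$$\omega(Z)=\sup\{|Z(g)-Z(h)|:\ |g-h|_{\bar P}\le\varepsilon\}.$$

**4.2. LEMMA.** — *Under the assumptions of 4.1, $\Pr(\omega(S)>6KR_n(\varepsilon))\le CB_n(\varepsilon)$.*

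*Proof.* — Let $\mathcal Q=\{(g-h)^2:g,h\in\mathcal H\}\cup\{F^2\}$. We first show that
$$E\|\bar P_n-\bar P\|_{\mathcal Q}^{p/2}\le Cn^{1-p/2}.\tag{4.1}$$

Fix the sample, and put $S^\circ(g)=n^{-1/2}\sum_ie_ig(i,x_i)$. This process is sub-Gaussian and continuous for $|\cdot|_{\bar P_n}$. Let $A=|F^2|_{\bar P_n}$. If $A=0$, then $S^\circ$ vanishes, so suppose $A>0$.

Apply the entropy bound to the law proportional to $F^2\bar P_n$. It splits $\mathcal H$ into at most $M(s)$ cells on which $|F(g-g')|_{\bar P_n}\le2sA$. Since
$$|(g-h)^2-(g'-h')^2|\le4F(|g-g'|+|h-h'|),$$
the class $\mathcal Q$ splits into at most $M(s)^2+1$ cells of diameter at most $16sA$ in $L^2(\bar P_n)$. Also $\mathcal Q$ contains $0$ and has diameter at most $4A$. Apply Lemma 2.4 to $S^\circ/(16A)$ at scale $1$, and integrate the tail. Averaging over the signs only, we get
$$E_e\|\sqrt n\,S^\circ\|_{\mathcal Q}^{p/2}\le C\Big(\sum_iF^4(x_i)\Big)^{p/4}\le C\sum_iF^p(x_i).$$
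Taking expectations and using (2.1) proves (4.1).

By Markov's inequality, the event $\Omega_0=\{\|\bar P_n-\bar P\|_{\mathcal Q}\le\varepsilon^2\}$ fails with probability at most $Cn^{-\delta/2}\varepsilon^{-p}\le CB_n(\varepsilon)$. On $\Omega_0$ we have $|F|_{\bar P_n}\le\sqrt2$, and $|g-h|_{\bar P}\le\varepsilon$ implies $|g-h|_{\bar P_n}\le\sqrt2\,\varepsilon$.

For a sample in $\Omega_0$, apply Lemma 2.4 to $S^\circ/\sqrt2$ on $\mathcal H$, with $\rho=|\cdot|_{\bar P_n}/\sqrt2$, $D=M$ and $u=Ln$. It gives
$$\Pr{}_e\big(\omega(S^\circ)>\sqrt2KR_n(\varepsilon)\big)\le1/n\le B_n(\varepsilon).$$
The increments in $\omega(S)$ have variance at most $\varepsilon^2$, and $6KR_n(\varepsilon)\ge3\varepsilon$. So (2.2) concludes the proof. ∎

*The finite-dimensional step.*

**4.3. LEMMA.** — *Let $\xi_i$ be independent centered vectors in Euclidean $\mathbb R^k$. Let $\eta_i$ be independent centered Gaussian vectors with the same covariances, and let $Z$ be an independent standard normal vector. For every Borel set $A$,*
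$$\Big|\Pr\Big(\sum\xi_i+\varepsilon Z\in A\Big)-\Pr\Big(\sum\eta_i+\varepsilon Z\in A\Big)\Big|\le8\varepsilon^{-p}\sum E|\xi_i|^p.$$

*Proof.* — By scaling, take $\varepsilon=1$, and take the two sequences independent of each other. Put $\phi(x)=\Pr(x+Z\in A)$. Differentiating the Gaussian density shows that the $r$-th derivative of $\phi$ in a unit direction $e$ is $E[1_A(x+Z)H_r(\langle Z,e\rangle)]$, where $H_r$ is the Hermite polynomial. Its modulus is at most $\sqrt{r!}$. Hence $\phi(x+w)$ differs from its second-order Taylor polynomial at $x$ by at most
$$2\min(|w|^2,|w|^3)\le2|w|^p.$$

Replace the $\xi_i$ by the $\eta_i$, one at a time, in $E\phi(\sum\xi_i)$. The Taylor polynomials have equal expectations, so step $i$ costs at most $2E|\xi_i|^p+2E|\eta_i|^p$. Finally, $E|\eta_i|^4\le3(E|\xi_i|^2)^2$ gives $E|\eta_i|^p\le3E|\xi_i|^p$. ∎

*Proof of Theorem 4.1.* — Let $\mathcal N$ be an $\varepsilon$-net of $\mathcal H$ in $L^2(\bar P)$. Since $|F|_{\bar P}\le1$, it has $k\le M(\varepsilon)$ points by 2.2. The vector $S|_{\mathcal N}$ is a sum of $n$ independent centered vectors with
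$$|\xi_i|\le\sqrt{k/n}\,(F(x_i)+PF).$$
For independent bridges, $T|_{\mathcal N}$ is the corresponding Gaussian sum.

Draw an independent standard normal vector $Z$, and put $V=S|_{\mathcal N}+\varepsilon Z$. By Lemma 4.3, the law of $V$ is within $CB_n(\varepsilon)$, in total variation, of the law of $T|_{\mathcal N}+\varepsilon Z'$, where $Z'$ is a standard normal vector independent of the bridges. Couple these two laws by putting the minimum of their densities on the diagonal.

By transfer, we obtain $W$ with the second law and $\Pr(V\ne W)\le CB_n(\varepsilon)$. By a second transfer, we obtain mutually independent $Y_1,\dots,Y_n,Z'$, with the required laws, such that $W=T|_{\mathcal N}+\varepsilon Z'$ almost surely. On $\{V=W\}$,
$$\|S-T\|_{\mathcal H}\le\omega(S)+\omega(T)+\varepsilon|Z|_\infty+\varepsilon|Z'|_\infty .$$

Lemma 4.2 bounds the first term. The Gaussian process $T$ is continuous for $|\cdot|_{\bar P}$, and its increments have variance at most $|g-h|_{\bar P}^2$. By Lemma 2.4, $\omega(T)\le KR_n(\varepsilon)$ except with probability $1/n$. By a union bound, each of the last two terms is at most
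$$\varepsilon\sqrt{2(\log2k+Ln)}\le\sqrt2\,R_n(\varepsilon),$$
except with probability $1/n$. Since $1/n\le B_n(\varepsilon)$, the theorem follows. ∎

## 5. WEAK INVARIANCE PRINCIPLES WITH RATES

It remains to choose $\varepsilon$. Put
$$\gamma^*=\frac{\delta}{6+2\delta+2d(2+\delta)},\qquad \alpha^*=\frac{\delta}{2(2+\delta)(2+d)},\qquad \kappa=\frac1\zeta-\frac12 .$$

In the sequential case, let $\varepsilon_n$ be the smallest of the numbers $1,\frac12,\frac14,\dots$ for which $B_n(\varepsilon)\le e^{-\sqrt{Ln}}$. For the finitely many $n$ where there is none, take $\varepsilon_n=1$.

**5.1. LEMMA.** — *Under (a), $R_n(\varepsilon_n)=O(n^{-\alpha})$ for every $\alpha<\alpha^*$. Under (b), $R_n(\varepsilon_n)=O((Ln)^{-\tau})$ for every $\tau<\kappa$.*

*Proof.* — The function $B_n$ is decreasing. So any $\varepsilon\le1$ with $B_n(\varepsilon)\le e^{-\sqrt{Ln}}$ satisfies $\varepsilon_n\le2\varepsilon$.

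Under (a), for $0<\alpha<\alpha^*$, the bound $B_n(n^{-\alpha})\le n^{-\delta/2+\alpha p(d+2)+o(1)}$ decays like a power of $n$. Thus $\varepsilon_n=O(n^{-\alpha})$ and $R_n(\varepsilon_n)=O(n^{-\alpha}\sqrt{Ln})$.

Under (b), for $\zeta<z<2$, we have $\log M(\varepsilon)=o(\varepsilon^{-z})$. Hence $B_n((Ln)^{-1/z})=n^{-\delta/2+o(1)}$. Thus $\varepsilon_n=O((Ln)^{-1/z})$ and $R_n(\varepsilon_n)=O((Ln)^{1/2-1/z})$.

Let $\alpha\uparrow\alpha^*$ and $z\downarrow\zeta$. ∎

**5.2. THEOREM.** — *Assume 2.1 and $PF^{2+\delta}<\infty$, with $0<\delta\le1$. There are bridges $G_n$ on $\Omega$ such that $\Pr(\|\nu_n-G_n\|_{\mathcal F}\ge\alpha_n)\le\beta_n$, where:*

- *under (a), $\alpha_n=O(n^{-\gamma^*}\sqrt{Ln})$ and $\beta_n=O(n^{-\tau})$ for every $\tau<\gamma^*$;*
- *under (a′), $\alpha_n$ is the same and $\beta_n=O(n^{-\gamma^*}(Ln)^{dp/2})$;*
- *under (b), $\alpha_n=O((Ln)^{-\tau})$ for every $\tau<\kappa$, and $\beta_n=O(e^{-\sqrt{Ln}})$.*

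*Proof.* — Take $G_n=n^{-1/2}\sum_{i\le n}Y_i$ in Theorem 4.1. Under (a) or (a′), use the terminal case with $\varepsilon=n^{-\gamma^*}$. This value solves $n^{-\delta/2}\varepsilon^{-p(1+d)}=\varepsilon$, which gives the stated bounds for $R_n$ and $B_n$. Under (b), use the sequential case with $\varepsilon=\varepsilon_n$, and Lemma 5.1. ∎

*Comment.* — This contains 1.2.1. We have $\gamma^*\ge\gamma$, which settles (a). If $d>0$ the inequality is strict, so all logarithms in (a′) are absorbed. If $d=0$, both bounds in (a′) are $O(n^{-\gamma}\sqrt{Ln})$. Finally, $\zeta\le2q<2$ gives $\beta(\zeta)\le\kappa$.

## 6. STRONG INVARIANCE PRINCIPLES WITH RATES

**6.1. THEOREM.** — *Assume 2.1, $PF^{2+\delta}<\infty$ with $0<\delta\le1$, and (a) or (b). There is a sequence of independent bridges $Y_j$ on $\Omega$ such that, almost surely,*
$$\frac1{\sqrt n}\Big\|\sum_{j\le n}(X_j-Y_j)\Big\|_{\mathcal F}=\begin{cases}O(n^{-\alpha})\ \text{ for every }\alpha<\alpha^*,&\text{under (a)},\\[2pt] O((Ln)^{-\tau})\ \text{ for every }\tau<\kappa,&\text{under (b)}.\end{cases}$$

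*Proof.* — For each $r\ge0$, apply the sequential case of Theorem 4.1 to the $2^r$ observations with indices in $[2^r,2^{r+1})$. Use the mesh $\varepsilon_{2^r}$ and a new auxiliary uniform variable. Different blocks use independent variables, so all the resulting bridges are independent.

The exceptional probabilities are $O(e^{-\sqrt{r\log2}})$, which is summable. By the Borel–Cantelli lemma, almost surely,
$$\Big\|\sum_{j\le n}(X_j-Y_j)\Big\|_{\mathcal F}\le O(1)+C\sum_{2^r\le n}2^{r/2}R_{2^r}(\varepsilon_{2^r}).$$
By Lemma 5.1, the terms are $O(2^{r(1/2-\alpha)})$ under (a) and $O(2^{r/2}(r+1)^{-\tau})$ under (b). These bounds eventually grow geometrically, so the sum is at most a constant times the last of them. ∎

*Comments.* — This contains 1.2.2. Indeed,
$$\alpha^*=\frac{\delta}{2(2+\delta)(2+d)}>\frac{\delta}{2\big(8+\delta+2d(4+\delta)\big)}=\frac{\gamma}{2+2\gamma},$$
and the strict inequality also covers (a′). Under (b), the exponent $\kappa$ is at least twice Massart's $\beta(\zeta)/2$.

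*Application to Vapnik–Červonenkis classes.* — For a class of sets satisfying 2.1 and (a), take $\delta=1$. Theorem 6.1 gives every exponent below $1/(12+6d)$. The corresponding values are $1/(18+20d)$ in [13] and $1/(6+20d)$ in [2, Theorem 1]. The latter remains better when $d<3/7$, and comes with stronger probability bounds.

## REFERENCES

[1] G. Bennett, Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** (1962), 33–45.

[2] P. Berthet, D. M. Mason, Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* **51** (2006), 155–172.

[3] M. D. Cattaneo, R. P. Masini, W. G. Underwood, Yurinskii's coupling for martingales. arXiv:2210.00362.

[4] M. D. Cattaneo, R. P. Masini, W. G. Underwood, Higher-order Yurinskii coupling. arXiv:2611.41795.

[5] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** (2014), 1564–1597.

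[6] L. Devroye, Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* **12** (1982), 72–79.

[7] R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** (1967), 290–330.

[8] R. M. Dudley, A course on empirical processes. *Lecture Notes in Math.* **1097**, Springer, 1984.

[9] R. M. Dudley, W. Philipp, Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete* **62** (1983), 509–552.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[11] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[12] L. Le Cam, *On the Prokhorov distance between the empirical process and the associated Gaussian bridge*. Technical Report 170, University of California, Berkeley, 1988.

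[13] P. Massart, Rates of convergence in the central limit theorem for empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **22** (1986), 381–423.

[14] D. Pollard, *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.

[15] M. Talagrand, Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** (1994), 28–76.

[16] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] A. W. van der Vaart, J. A. Wellner, A local maximal inequality under uniform entropy. *Electron. J. Stat.* **5** (2011), 192–203.

[18] V. V. Yurinskii, On the error of the Gaussian approximation for convolutions. *Theory Probab. Appl.* **22** (1977), 236–247.
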